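# Optimal Noise-Resilient Designs for Optical Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every component of an Optical Neural Network (ONN) adds noise to the signal that it processes. Kosmella, Stabile and Sanders proved that a Neural Network (NN) with Lipschitz activations can still be reproduced uniformly over all inputs, by a tree of copies whose size is at least exponential in the depth (Design A). We determine how many components are really needed.

We first prove that their smaller Design B, which they analyzed for linear NNs, is correct for all Lipschitz NNs. We then compare it with every other way of connecting the same components, allowing arbitrary noiseless processing in between. For any given weights, Lipschitz constants and noise covariances, no design has a higher worst-case success probability. Design B is also asymptotically optimal, including the constant, around each individual Lipschitz NN with generic biases.

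Finally, for nonexpansive layers we find the optimal number of components up to an absolute constant, as a function of the depth, width, accuracy, confidence, input radius and degree of nonlinearity. It is at most cubic in the depth.

## 1. Introduction

The energy that NNs consume on digital computers has renewed interest in analog hardware. Analog devices perform weighted additions cheaply but inexactly. Accuracy can be bought back with redundant components, so the usefulness of the hardware depends on how many are required.

### 1.1. Noise in Optical Neural Networks

An ONN modulates data onto light, and then alternates weighted additions with activation functions. We use the model of Kosmella, Stabile and Sanders [1], in which each of these operations adds independent Gaussian noise. The goal is an ONN that, with probability at least $1-\delta$, lies within $\varepsilon$ of a given NN at all inputs simultaneously.

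### 1.2. Noise-resistant designs for ONNs

Two designs are proposed in [1]. Design A, inspired by work on dropout [2], feeds every copy of a layer with private copies of all earlier layers. The main result, [1, Theorem 1], is that it achieves the goal for any Lipschitz NN. For $L$ nonexpansive layers of width $d$ and noise variance $\sigma^2$, that theorem asks for at least
$$\bigl(\sigma^2dL^2/(2\varepsilon^2)\bigr)^L$$
components. Design B averages the copies of a layer and shares the result. It is analyzed in [1] for linear NNs only.

Averaging duplicated neurons is also studied, under the name pooling, in [3, 4], and the allocation of precision to layers is optimized numerically in [5]. Error-correcting codes offer another route, in which the NN is replaced by a differently programmed one [6]. We know of no earlier polynomial bound for the guarantee of [1, Theorem 1], and of no lower bound for it that covers all designs.

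### 1.3. Summary of results

Theorem 1 gives the guarantee of [1, Theorem 1] for Design B. The cost becomes a sum over the layers instead of a product, and the covariances need not be diagonal.

Our main results say that Design B cannot be improved. By Theorem 2, it is *exactly* minimax optimal among all designs with the same components. Corollary 1 turns this into the optimal number of components for arbitrary Lipschitz constants. Theorem 3 removes the worst case: for any weights, any Lipschitz activations and almost all biases, the optimal cost around that particular NN is $(K_\Psi+o(1))/\varepsilon^2$. We identify $K_\Psi$, and Design B attains it.

Theorem 4 treats nonexpansive layers and inputs of norm at most $R$. The optimal number of components is
$$
\asymp\; L+\frac{\sigma^2L^2}{\varepsilon^2}\Bigl(d\,\min\Bigl\{L,\;1+\sqrt{\gamma L},\;1+\ln\Bigl(1+\frac R\varepsilon\Bigr)\Bigr\}+\ln\frac1\delta\Bigr),
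$$
where $\gamma\in[0,\infty]$ measures the nonlinearity of the activations. Here and below, $\asymp$ hides absolute constants only. Design A needs exponentially many components on the same class (Proposition 1).

### 1.4. Outline of the paper

Section 2 describes the model and Section 3 analyzes Design B. Section 4 proves its optimality, and Section 5 treats nonexpansive NNs. Section 6 concludes. Auxiliary proofs are in the Appendix.

## 2. Model

### 2.1. Feed-forward nonlinear ONNs

Norms are Euclidean or operator norms. Let $\Psi$ be a NN with layers $y\mapsto\phi^{(\ell)}(W^{(\ell)}y+b^{(\ell)})$, $\ell=1,\dots,L$, and widths $d_0,\dots,d_L\le d$. As in [1], the activation $\phi^{(\ell)}:\mathbb R^{d_\ell}\to\mathbb R^{d_\ell}$ is $a^{(\ell)}$-Lipschitz and need not act componentwise.

Put $J=2L$ and write $\Psi=f_J\circ\dots\circ f_0$, with *stages*
$$f_0(y)=y,\qquad f_{2\ell-1}(y)=W^{(\ell)}y+b^{(\ell)},\qquad f_{2\ell}=\phi^{(\ell)}.$$
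Stage $0$ is the modulator. Fix positive constants $c_{2\ell-1}\ge\|W^{(\ell)}\|$ and $c_{2\ell}=a^{(\ell)}$, and let $\Lambda_j=\prod_{i>j}c_i$.

A *component of type $j$* maps $y$ to $f_j(y)+N$, where $N\sim\mathrm{Normal}(0,\Sigma_j)$ and $\Sigma_j\preceq\sigma^2I$. Different components have independent noise.

For a vector of shifts $\theta=(\theta_0,\dots,\theta_J)$, define
$$F_\theta=(f_J+\theta_J)\circ\dots\circ(f_0+\theta_0).$$
Then $F_\theta(x)=\Psi_\theta(x+\theta_0)$, where $\Psi_\theta$ is the NN with biases $b^{(\ell)}+\theta_{2\ell-1}$ and activations $\phi^{(\ell)}+\theta_{2\ell}$. Changing one shift at a time gives
$$\|F_\theta(x)-F_{\theta'}(x)\|\le\sum_j\Lambda_j\|\theta_j-\theta'_j\|.\tag{1}$$

We say that the activations have *nonlinear fraction* $\alpha\in[0,1]$ if each can be written as
$$\phi^{(\ell)}=a^{(\ell)}\bigl((1-\alpha)A+\alpha H\bigr)+\text{constant},$$
with $A$ linear, $\|A\|\le1$, and $H$ a $1$-Lipschitz map. Put $\gamma=\alpha/(1-\alpha)\in[0,\infty]$. For $A=I$ these are the averaged activations of Combettes and Pesquet [7].

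The value $\alpha=1$ is always admissible, and linear activations allow $\alpha=0$. Softmax and all nondecreasing componentwise activations allow $\alpha=1/2$, with $A=I$ and $H=2\phi^{(\ell)}/a^{(\ell)}-I$.

### 2.2. Designs

A *design* is an ordered list of components, $n_j\ge1$ of type $j$, together with a *wiring*. Each modulator receives the input $x$. Every other component receives a Borel function of the outputs of earlier components. The output $\tilde\Psi(x)$ is a Borel function of all outputs. These functions are noiseless and free, and the cost is $n=\sum_jn_j$.

Given $\varepsilon>0$, $\delta\in(0,1)$ and $R\in[0,\infty]$, the desired property is
$$\mathbb P\Bigl[\sup_{\|x\|\le R}\|\tilde\Psi(x)-\Psi(x)\|\le\varepsilon\Bigr]\ge1-\delta,\tag{2}$$
on the completed probability space. For $R=\infty$ this is the property in [1, Theorem 1], apart from the strictness of the inequalities.

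A design is *correct* for a class $\mathcal C$ of NNs if the same list and wiring satisfy (2) for every member. Let $n^*(\mathcal C)$ be the least cost of such a design. We write $\eta=\ln(1/\delta)$. We also write $\bar N=(\bar N_0,\dots,\bar N_J)$, where $\bar N_j\sim\mathrm{Normal}(0,\Sigma_j/n_j)$ is the average noise of the components of type $j$.

### 2.3. Discussion

A wiring that knew the NN exactly could evaluate it without noise, so lower bounds must refer to a class. Small classes suffice: in Theorem 3 the wiring may know the NN up to shifts barely larger than $\varepsilon$.

*Limitations of the model.* As in Design A, combining and distributing signals adds no noise. As in [1], one noise realization serves all inputs in (2). A guarantee for one input at a time corresponds to $R=0$, since that input can be absorbed into the first bias.

## 3. Results—Design B

### 3.1. Reducing the noise in feed-forward nonlinear ONNs

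> **Algorithm 1** (Design B). Given $n_0,\dots,n_J$ and $x$, set $X_{-1}=x$. For $j=0,\dots,J$, send $X_{j-1}$ to $n_j$ components of type $j$, and let $X_j$ be the average of their outputs. Return $X_J$.

The output is $F_{\bar N}(x)$. For equal $n_j$ it agrees with that of [1, Algorithm 2] without combining and splitting noise, because weighted addition commutes with averaging.

**Theorem 1.** *Let $\Psi$ be any NN with Lipschitz activations. Put $V_j=\Lambda_j^2\operatorname{tr}\Sigma_j$ and*
$$\Gamma=\min\bigl\{L,\;1+\sqrt{\gamma L},\;1+\ln(1+\Lambda_0R/\varepsilon)\bigr\}.$$
*Algorithm 1 satisfies (2) if either*
$$n_j\ge\frac{4}{\varepsilon^2}V_j^{1/3}\Bigl(\sum_iV_i^{1/3}\Bigr)^2+\frac{8\sigma^2\eta}{\varepsilon^2}\Lambda_j\sum_i\Lambda_i\quad\text{for all }j,\tag{3}$$
*or*
$$n_j\ge\frac{50\sigma^2(d\Gamma+\eta)}{\varepsilon^2}\Lambda_j\sum_i\Lambda_i\quad\text{for all }j.\tag{4}$$

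### 3.2. Idea behind the bounds

At a fixed input, the errors of the stages add in mean square. In (2), however, the input may depend on the noise, and it can select a region where the NN aligns the errors. Condition (3), which is elementary, allows for complete alignment. Condition (4) uses two obstacles to it. A small ball contains few essentially different inputs, and an activation with $\alpha<1$ cannot redirect an error without shortening it.

### 3.3. Proof of Theorem 1

Let $\mathcal E$ be the supremum in (2), and put
$$\xi_j=\Lambda_j\bar N_j,\qquad s^2=\sigma^2\sum_j\frac{\Lambda_j^2}{n_j},\qquad T=\sum_j\mathbb E\|\xi_j\|^2\le ds^2.$$

#### 3.3.1. Upper bounds for the expected deviation

By (1),
$$\mathbb E\,\mathcal E\le\sum_j\sqrt{V_j/n_j}\le\sqrt{(J+1)T}.\tag{5}$$

Fix $x$. Let $x_j$ be the noiseless signal after stage $j$, and let $e_j=\Lambda_j(X_j-x_j)$. Each stage $j\ge1$ has the form $c_j((1-\alpha)A_j+\alpha H_j)$ plus a constant; for a weighted addition take $A_j=H_j=W^{(\ell)}/c_j$. Some matrix $M_j$ with $\|M_j\|\le1$ maps $X_{j-1}-x_{j-1}$ to $H_j(X_{j-1})-H_j(x_{j-1})$. Hence
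$$e_0=\xi_0,\qquad e_j=G_je_{j-1}+\xi_j,\qquad G_j=(1-\alpha)A_j+\alpha M_j.$$
The vector $G_je_{j-1}$ is independent of $\xi_j$ and no longer than $e_{j-1}$. Therefore
$$\mathbb E\|e_J\|^2\le T\quad\text{for every fixed }x.\tag{6}$$

Now suppose that $\gamma\le J$. Choose a unit vector $v_J$ with $\langle v_J,e_J\rangle=\|e_J\|$, and set $v_{j-1}=G_j^\top v_j$. Then $\|v_j\|\le1$ and $\|e_J\|=\sum_j\langle v_j,\xi_j\rangle$. The identity
$$\|v_{j-1}\|^2=(1-\alpha)\|A_j^\top v_j\|^2+\alpha\|M_j^\top v_j\|^2-\alpha(1-\alpha)\|(M_j-A_j)^\top v_j\|^2$$
gives $\|v_{j-1}-A_j^\top v_j\|^2\le\gamma(\|v_j\|^2-\|v_{j-1}\|^2)$. Thus $\sum_{j\ge1}\|v_{j-1}-A_j^\top v_j\|^2\le\gamma$.

For $h\in(0,1]$ define $S_0=\xi_0$ and $S_j=(1-h)A_jS_{j-1}+\xi_j$. Summation by parts and Cauchy–Schwarz yield
$$
\begin{aligned}
\|e_J\|&=\langle v_J,S_J\rangle+\sum_{j=1}^J\bigl\langle hv_{j-1}+(1-h)(v_{j-1}-A_j^\top v_j),\,S_{j-1}\bigr\rangle\\
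&\le\|S_J\|+(h\sqrt J+\sqrt\gamma)\Bigl(\sum_j\|S_j\|^2\Bigr)^{1/2}.
\end{aligned}
$$
The last expression does not depend on $x$. By independence, $\mathbb E\|S_j\|^2\le\sum_{i\le j}(1-h)^{2(j-i)}\mathbb E\|\xi_i\|^2$. So $\mathbb E\|S_J\|^2\le T$ and $\sum_j\mathbb E\|S_j\|^2\le T/h$. Taking $h=\sqrt{\gamma/J}$, or $h\downarrow0$ if $\gamma=0$, we obtain
$$\mathbb E\,\mathcal E\le\bigl(1+2(\gamma J)^{1/4}\bigr)\sqrt T\le s\sqrt{7d(1+\sqrt{\gamma L})}.\tag{7}$$

#### 3.3.2. Bound for deviations

An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s\sqrt{2t}$ with probability at most $e^{-t}$ [8, Theorem 5.6]. Write $\bar N_j=(\Sigma_j/n_j)^{1/2}Z_j$ with $Z_j$ standard. By (1), both $\mathcal E$ and the error at a fixed input are $s$-Lipschitz in $(Z_j)_j$.

Under (3), we have $\mathbb E\,\mathcal E\le\varepsilon/2$ by (5), and $s\sqrt{2\eta}\le\varepsilon/2$. This gives (2).

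Under (4), we have $s\sqrt{d\Gamma+\eta}\le\varepsilon/\sqrt{50}$. Suppose that $\Gamma$ equals its first or second entry; in the second case $\gamma\le J$. Then (5) or (7) gives $\mathbb E\,\mathcal E\le s\sqrt{7d\Gamma}$. Hence $\mathcal E\le3s\sqrt{d\Gamma+\eta}\le\varepsilon$ with probability at least $1-\delta$.

Otherwise, take an $\varepsilon/(4\Lambda_0)$-net of the ball. By the volume bound, $(1+8\Lambda_0R/\varepsilon)^d\le e^{3d\Gamma}$ points suffice. The error is $2\Lambda_0$-Lipschitz in $x$. By (6) and a union bound over the net, with probability at least $1-\delta$,
$$\mathcal E\le\frac\varepsilon2+s\sqrt d+s\sqrt{6d\Gamma+2\eta}\le\frac\varepsilon2+\frac{1+\sqrt6}{\sqrt{50}}\,\varepsilon\le\varepsilon.\qquad\square$$

## 4. Results—Arbitrary designs

### 4.1. Optimality of Design B

Fix nonzero weight matrices and constants $a^{(\ell)}>0$. Let $\mathcal L$ be the class of all NNs with these weights, arbitrary biases and arbitrary $a^{(\ell)}$-Lipschitz activations. The design of [1, Theorem 1] is the same for all members of $\mathcal L$.

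For matrices $D=(D_1,\dots,D_L)$ with $\|D_\ell\|\le a^{(\ell)}$, define $P_D\theta=z_J$ by
$$z_0=\theta_0,\qquad z_{2\ell-1}=W^{(\ell)}z_{2\ell-2}+\theta_{2\ell-1},\qquad z_{2\ell}=D_\ell z_{2\ell-1}+\theta_{2\ell}.\tag{8}$$
Let $|\theta|_*=\max_D\|P_D\theta\|$.

**Theorem 2 (Exact optimality).** *For all $\varepsilon>0$, all covariances, and every design with counts $n_0,\dots,n_J$,*
$$\inf_{\Psi\in\mathcal L}\mathbb P\Bigl[\sup_{x\in\mathbb R^{d_0}}\|\tilde\Psi(x)-\Psi(x)\|\le\varepsilon\Bigr]\le\mathbb P\bigl[|\bar N|_*\le\varepsilon\bigr].$$
*Design B with the same counts attains equality.*

In particular, the allocation (3) has the right order for any Lipschitz constants. The following is proved in Appendix A.2.

**Corollary 1.** *Let each $W^{(\ell)}/c_{2\ell-1}$ be an orthogonal $d\times d$ matrix, and let $\Sigma_j=\sigma^2I$, $R=\infty$ and $\delta\le1/8$. Then*
$$n^*(\mathcal L)\asymp L+\frac{\sigma^2}{\varepsilon^2}\Bigl(d\Bigl(\sum_j\Lambda_j^{2/3}\Bigr)^3+\eta\Bigl(\sum_j\Lambda_j\Bigr)^2\Bigr).$$

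A given NN may be far less sensitive than its Lipschitz constants suggest. We therefore turn to a single $\Psi$.

Let $R\in(0,\infty]$ and fix a countable dense subset $\mathcal X_\infty$ of the open ball of radius $R$. Call $\Psi$ *regular* if two conditions hold. First, for each $x\in\mathcal X_\infty$, the map $\theta\mapsto F_\theta(x)$ has a derivative $P_x$ at $0$. Second, with $|v|_\Psi=\sup_{x\in\mathcal X_\infty}\|P_xv\|$,
$$\sup_{\|x\|\le R}\|F_{t(u+v)}(x)-F_{tu}(x)\|\le t|v|_\Psi+o(t)\quad\text{as }t\downarrow0,\tag{9}$$
uniformly for $u,v$ in bounded sets.

**Lemma 1.** *For any weights and any Lipschitz activations, $\Psi$ is regular for Lebesgue-almost all biases. If the activations have uniformly continuous derivatives, it is regular for all biases.*

This is a form of Kirchheim's metric differentiability theorem [9]; Appendix A.3 gives a proof. For independent $\zeta_j\sim\mathrm{Normal}(0,\Sigma_j)$, define
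$$K_\Psi=\inf\Bigl\{\sum_j\nu_j:\ \nu_j>0,\ \ \mathbb P\bigl[\,|(\zeta_j/\sqrt{\nu_j})_j|_\Psi\le1\bigr]\ge1-\delta\Bigr\}.$$
Let $\mathcal U_r=\{\Psi_\theta:\|\theta\|\le r\}$.

**Theorem 3 (Optimality for a given NN).** *Let $\Psi$ be regular, and let $\varepsilon\downarrow0$ with everything else fixed.*

*(i) For every fixed $M$, Design B is correct for $\mathcal U_{M\varepsilon}$ with at most $(K_\Psi+o(1))/\varepsilon^2$ components.*

*(ii) If $M_\varepsilon\to\infty$, however slowly, then $n^*(\mathcal U_{M_\varepsilon\varepsilon})\ge(K_\Psi-o(1))/\varepsilon^2$.*

### 4.2. Idea behind the optimality

A wiring cannot tell noise from a shift. Suppose that a design is used for $\Psi_\theta$ at input $x+\theta_0$. A component $i$ of type $j$ then acts as $f_j+Y_i$, where $Y_i=\theta_j+N_i$ and the modulators are read as acting on $x$. So the output equals $\hat F(x,Y)$ for a function $\hat F$ that does not depend on $\theta$.

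Every design is thus an estimator of $F_\theta$ from Gaussian observations. Where $F_\theta$ is linear in $\theta$, the Gaussian-prior argument of Hájek and Le Cam [10, Chapter 8] applies. We use it in the following form.

**Lemma 2.** *Fix a design, a finite set $\mathcal X$ of inputs, linear maps $(P_x)_{x\in\mathcal X}$, and numbers $h\ge0$ and $\kappa>0$. Let $\Theta$ be a Borel set such that for every $\theta\in\Theta$:*

- *the design, used for $\Psi_\theta$, achieves the event in (2) with probability at least $p_0$;*
- *$\|x+\theta_0\|\le R$ and $\|F_\theta(x)-F_0(x)-P_x\theta\|\le h$ for all $x\in\mathcal X$.*

*Then*
$$p_0\,\mathbb P[\sqrt\kappa\,\bar N\in\Theta]\le\mathbb P\Bigl[\max_{x\in\mathcal X}\|P_x\bar N\|\le(\varepsilon+h)\sqrt{1+1/\kappa}\Bigr].$$

*Proof.* Draw $\theta$ from the law of $\sqrt\kappa\,\bar N$, independently of the noise. The left side is a lower bound for the probability that
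$$\max_{x\in\mathcal X}\|\hat F(x,Y)-F_0(x)-P_x\theta\|\le\varepsilon+h.\tag{10}$$
The vector $\bar Y=\theta+\bar N$ is a function of $Y$. Put $U=\theta-\frac\kappa{1+\kappa}\bar Y$. For a component $i$ of type $j$,
$$\operatorname{Cov}(U_j,Y_i)=\frac{\kappa\Sigma_j}{n_j}-\frac\kappa{1+\kappa}\cdot\frac{(\kappa+1)\Sigma_j}{n_j}=0.$$
Different types are independent, so $U$ is independent of $Y$. It has the law of $\bar N/\sqrt{1+1/\kappa}$.

Given $Y$, (10) says that the centered Gaussian vector $(P_xU)_x$ lies in a translate of the symmetric convex set $\{(w_x)_x:\max_x\|w_x\|\le\varepsilon+h\}$. By Anderson's inequality [11], translating a symmetric convex set cannot increase its centered Gaussian measure. $\square$

### 4.3. Proof of Theorem 2

For Design B, the error at any input equals $P_D\bar N$ for some admissible $D$: let $D_\ell$ map the error before activation $\ell$ to the error after it. Design B therefore succeeds whenever $|\bar N|_*\le\varepsilon$.

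For the converse, take admissible $D^1,\dots,D^m$ and $r>0$. We build one NN in $\mathcal L$, with zero biases, that realizes all these linearizations. Set $x_L^i=0$ for $i=1,\dots,m$. For $\ell=L,\dots,1$, choose $u$ with $W^{(\ell)}u\ne0$, and put
$$x^i_{\ell-1}=i\lambda u,\qquad y^i_\ell=W^{(\ell)}x^i_{\ell-1}.$$
On the closed ball of radius $r$ around $y_\ell^i$, define
$$\phi^{(\ell)}(y)=x^i_\ell+D^i_\ell(y-y^i_\ell).$$
As $\lambda\to\infty$ the balls move apart, while their images stay fixed. So for large $\lambda$ this map is $a^{(\ell)}$-Lipschitz on the union of the balls. By Kirszbraun's theorem [12], it extends to $\mathbb R^{d_\ell}$ with the same Lipschitz constant.

Let $\Theta$ be the set of $\theta$ for which $\|z_{2\ell-1}\|\le r$ in (8), for all $\ell$ and all $D^i$. For $\theta\in\Theta$, induction over the stages gives $F_\theta(x_0^i)=P_{D^i}\theta$. Every $\Psi_\theta$ belongs to $\mathcal L$.

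Apply Lemma 2 with $h=0$ and with $p_0$ the infimum in the theorem. Letting $r\to\infty$, and then $\kappa\to\infty$, gives
$$p_0\le\mathbb P\bigl[\max_{i\le m}\|P_{D^i}\bar N\|\le\varepsilon\bigr].$$
Finally, let $m\to\infty$ along a dense sequence of admissible $D$. $\square$

### 4.4. Proof of Theorem 3

Write $\zeta^\nu=(\zeta_j/\sqrt{\nu_j})_j$. If $n_j=\lceil\nu_j/\varepsilon^2\rceil$, we may realize $\bar N_j$ as $\zeta_j/\sqrt{n_j}$, so that $\bar N/\varepsilon\to\zeta^\nu$.

(i) Let $K'>K_\Psi$, and take a feasible $\nu$ with $\sum_j\nu_j<K'$. After multiplying $\nu$ by a factor slightly above $1$, we still have $\sum_j\nu_j<K'$, and also
$$\mathbb P[|\zeta^\nu|_\Psi<1]>1-\delta.$$
Indeed, either the seminorm vanishes on the support of the Gaussian, or every shell $\{1<|\cdot|_\Psi<1+h\}$ has positive probability.

Design B, used for $\Psi_\theta$ with $\theta_0=0$, outputs $F_{\theta+\bar N}$. By (9), its error is almost surely at most $\varepsilon(|\zeta^\nu|_\Psi+o(1))$, uniformly over $\|\theta\|\le M\varepsilon$. By Fatou's lemma it is correct for small $\varepsilon$, and its cost is then below $K'/\varepsilon^2$.

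(ii) Suppose that correct designs with $\varepsilon^2n\le K'<K_\Psi$ exist along a sequence $\varepsilon\downarrow0$. Pass to a subsequence on which every $\varepsilon^2n_j$ converges. Choose $\nu_j$ above these limits, with $\sum_j\nu_j<K_\Psi$. By adding unused components, we may assume that $n_j=\lceil\nu_j/\varepsilon^2\rceil$.

Fix a finite $\mathcal X\subset\mathcal X_\infty$ and $h,\kappa>0$. Let $\Theta_\varepsilon$ consist of the $\theta$ with $\|\theta\|\le M_\varepsilon\varepsilon$ that satisfy the second condition of Lemma 2, with $h\varepsilon$ in place of $h$. The points of $\mathcal X$ are interior, the $P_x$ are derivatives, and $\bar N/\varepsilon$ converges. Hence $\mathbb P[\sqrt\kappa\,\bar N\in\Theta_\varepsilon]\to1$. In the limit, Lemma 2 gives
$$1-\delta\le\mathbb P\Bigl[\max_{x\in\mathcal X}\|P_x\zeta^\nu\|\le(1+h)\sqrt{1+1/\kappa}\Bigr].$$
Let $h\downarrow0$, $\kappa\uparrow\infty$ and $\mathcal X\uparrow\mathcal X_\infty$. Then $\nu$ is feasible, which contradicts $\sum_j\nu_j<K_\Psi$. $\square$

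## 5. Results—Nonexpansive networks

### 5.1. The optimal number of components

Let $\mathcal N(L,d,\alpha)$ be the class of NNs of depth $L$ and constant width $d$, with $\|W^{(\ell)}\|\le1$, $a^{(\ell)}=1$ and nonlinear fraction $\alpha$. Here we take all $\Lambda_j=1$. The leaky ReLU
$$\phi_\alpha(t)=(1-\alpha)t+\alpha|t|$$
is an admissible activation. It is the ReLU for $\alpha=1/2$ and the absolute value for $\alpha=1$.

**Theorem 4.** *Let $\Sigma_j=\sigma^2I$, $d\ge2$ and $\delta\le1/8$. For all $L$, $\varepsilon$, $\alpha\in[0,1]$ and $R\in[0,\infty]$,*
$$n^*(\mathcal N(L,d,\alpha))\asymp L+\frac{\sigma^2L^2}{\varepsilon^2}(d\Gamma+\eta).$$
*Design B with equal $n_j$ attains this order. The lower bound already holds for a finite family of NNs that use $\phi_\alpha$ componentwise and differ only in their biases.*

The gap with [1] comes from Design A itself, as the next statement shows. It is proved in Appendix A.5.

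**Proposition 1.** *Let the weighted additions have noise covariance $\sigma^2I$, and let $\delta\le1/4$. If Design A is correct for $\mathcal N(L,d,\alpha)$, even with $R=0$, then it has at least $(\alpha^2\sigma^2d/(64\varepsilon^2))^L$ components.*

### 5.2. Idea behind the lower bound

We hide small shifts in about $\Gamma$ blocks of layers, and fold the real line between consecutive blocks. The input then selects the sign with which each shift reaches the output, so a correct design must recover most of them.

Repeated folding is a standard device [13]. Murari, Furuya and Schönlieb [14, Appendix A] approximate a fold with norm-one ReLU layers by means of small rotations. We need a version for every $\alpha$.

Let $u(\lambda)=(\cos\lambda,\sin\lambda)$. Let $T_\lambda:\mathbb R^2\to\mathbb R^2$ keep the coordinate along $u(\lambda)$ and apply $\phi_\alpha$ to the coordinate along $u(\lambda-\pi/2)$. The following is proved in Appendix A.4.

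**Lemma 3.** *If $k\alpha\ge4$, then there are $\lambda_1,\dots,\lambda_k$ and $\rho\in[1-24/(\gamma k),1]$ such that the first coordinate of $T_{\lambda_k}\circ\dots\circ T_{\lambda_1}(t,0)$ equals*
$$g(t)=\begin{cases}t,&t\ge0,\\-\rho t,&t<0.\end{cases}$$

### 5.3. Proof of Theorem 4

The upper bound is (4). Since $n\ge2L+1$ by definition, only the second term of the lower bound remains. Put
$$m=\max\{1,\lfloor\Gamma/32\rfloor\},\qquad k=\Bigl\lfloor\frac L{2m-1}\Bigr\rfloor,\qquad p=\lfloor d/2\rfloor,\qquad\mu=\frac{16\varepsilon}{\sqrt p}.$$
Then $m\ge\Gamma/64$, $mk\ge L/4$ and $p\ge d/3$.

If $m\ge2$, then $\Gamma\ge32m$, which gives
$$k\ge8,\qquad\gamma k\ge240m,\qquad R\ge\varepsilon(e^{31m}-1).\tag{11}$$
Since $\alpha\ge\min\{1,\gamma\}/2$, Lemma 3 applies, and $\rho^m\ge1/2$. If $m=1$, no fold is used.

#### 5.3.1. A scalar map

For $\vartheta\in\mathbb R^m$ and $o_i=5^{m-i-1}\mu$, define
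$$t_1=x+\vartheta_1,\qquad t_{i+1}=g(t_i)-o_i+\vartheta_{i+1},\qquad\Phi_\vartheta(x)=t_m.$$

Take $\vartheta=0$ and prescribe signs for $t_1,\dots,t_{m-1}$. We solve backwards from $t_m=0$, keeping $|t_i|\le(5^{m-i}-1)\mu$. Given $t_{i+1}$, the number $w=t_{i+1}+o_i$ lies in $[\mu,2o_i]$. Take $t_i=w$ or $t_i=-w/\rho$, according to the sign. Then $\mu\le|t_i|\le4o_i\le(5^{m-i}-1)\mu$. This produces a set $\mathcal X_1$ of $2^{m-1}$ inputs, with $|x|\le(5^{m-1}-1)\mu$.

If $\|\vartheta\|_1\le\mu$, each $t_i$ moves by at most $\mu$, so for $i<m$ it stays on its closed half-line. At $x\in\mathcal X_1$ we therefore have $\Phi_\vartheta(x)=\sum_iw_i\vartheta_i$, where $w_m=1$ and $|w_i|\ge1/2$. Every sign pattern of $w_1,\dots,w_{m-1}$ occurs. Consequently, for $\|\vartheta\|_1,\|\vartheta'\|_1\le\mu$,
$$\max_{x\in\mathcal X_1}|\Phi_\vartheta(x)-\Phi_{\vartheta'}(x)|\ge\tfrac12\|\vartheta-\vartheta'\|_1.\tag{12}$$

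#### 5.3.2. Realization as a NN

Starting from the state $z=(x,0)$, alternate $m$ idle blocks with $m-1$ fold blocks, each of $k$ layers. A fold block applies the maps of Lemma 3. Each layer of idle block $i$ applies $z\mapsto(z_1+\vartheta_i/k,0)$, and for $i\ge2$ its first layer also subtracts $(o_{i-1},0)$. Fill up to depth $L$ with layers $z\mapsto(z_1,0)$. The final state is $(\Phi_\vartheta(x),0)$.

After layer $\ell\ge1$ we store the state $z$ as $Q_\ell z+(C,0)$, and we put $Q_0=I$.

- In an idle layer, $Q_\ell=I$ and $W^{(\ell)}=\operatorname{diag}(1,0)Q_{\ell-1}^\top$.
- In a layer that applies $T_\lambda$, the rows of $Q_\ell$ are $u(\lambda)$ and $u(\lambda-\pi/2)$, and $W^{(\ell)}=Q_\ell Q_{\ell-1}^\top$.

The bias cancels the previous offset, and adds $(C,0)$ and the required shift. Choose $C$ so large that the first pre-activation coordinate is always positive for $x\in\mathcal X_1$ and $\|\vartheta\|_1\le\mu$. The componentwise activation $\phi_\alpha$ then performs the stated maps. All weights have norm $1$, and $\vartheta$ enters only through the additive bias terms $\vartheta_i/k$.

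Run $p$ such networks in parallel, with a zero coordinate if $d$ is odd. For $\tau\in\{-1,1\}^{p\times m}$, give network $q$ the shifts $\vartheta_i=\Delta\tau_{qi}$, where $\Delta=\mu/m$. This defines $\Psi^\tau\in\mathcal N(L,d,\alpha)$.

Let $\mathcal X$ be the product of $p$ copies of $\mathcal X_1$, placed in the first coordinates of the $p$ planes. Its points have norm at most $16\varepsilon(5^{m-1}-1)$. This is $0$ if $m=1$, and at most $R$ by (11) otherwise. With $\operatorname{ham}$ the Hamming distance, (12) and Cauchy–Schwarz give
$$\max_{x\in\mathcal X}\|\Psi^\tau(x)-\Psi^{\tau'}(x)\|\ge\frac{\Delta\operatorname{ham}(\tau,\tau')}{\sqrt p}=16\varepsilon\,\frac{\operatorname{ham}(\tau,\tau')}{pm}.\tag{13}$$

#### 5.3.3. Recovering the signs

We use Assouad's method [15]. Take a design that is correct for all $\Psi^\tau$, and draw $\tau$ uniformly. By Section 4.2, the outputs are functions of $Y$. Let $\hat\tau$ index the network closest to these outputs in maximum distance over $\mathcal X$. When the design succeeds, (13) gives $\operatorname{ham}(\hat\tau,\tau)\le pm/8$. So
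$$\mathbb E\operatorname{ham}(\hat\tau,\tau)\le(1/8+\delta)pm\le pm/4.$$

Let $n^{(i)}$ count the weighted-addition components of idle block $i$. The sign $\tau_{qi}$ enters $Y$ only through $n^{(i)}$ independent $\mathrm{Normal}(\tau_{qi}\Delta/k,\sigma^2)$ coordinates. The rest of $Y$ is independent of these coordinates and of $\tau_{qi}$. With $Z$ standard normal,
$$\mathbb P[\hat\tau_{qi}\ne\tau_{qi}]\ge\mathbb P\Bigl[Z>\frac{\Delta\sqrt{n^{(i)}}}{k\sigma}\Bigr]\ge\frac12-\frac{\Delta\sqrt{n^{(i)}}}{2k\sigma}.$$
Average over $q$ and $i$, using $\sum_in^{(i)}\le n$. This gives $\Delta\sqrt{n/m}\ge k\sigma/2$, that is,
$$n\ge\frac{pm^3k^2\sigma^2}{1024\,\varepsilon^2}\ge2^{-22}\,\frac{\sigma^2L^2d\,\Gamma}{\varepsilon^2}.$$

By (13), the design also distinguishes $\tau\equiv1$ from $\tau\equiv-1$ with error probability at most $\delta$. Any test for this pair has average error at least $\mathbb P[Z>\Delta\sqrt{np}/(k\sigma)]$. Fact (G1) of Appendix A.1 gives $np\Delta^2/(k\sigma)^2\ge\eta/2$, and hence $n\ge2^{-13}\sigma^2L^2\eta/\varepsilon^2$. $\square$

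## 6. Discussion & Conclusion

In the model of [1], averaging each stage and sharing the result is the best use of noisy copies. This holds exactly in the worst case, and asymptotically around almost every individual NN.

For nonexpansive layers and unrestricted inputs, the cost grows as $L^2$ for linear activations, as $L^{5/2}$ for the ReLU, and as $L^3$ for general Lipschitz activations. For a fixed input radius and accuracy it is eventually quadratic in all three cases. If the products $\Lambda_j$ grow exponentially, then Corollary 1 shows that the worst-case cost must do so too.

The results do not cover noisy splitters, or designs such as [6] that reprogram the components. The optimal cost in those settings remains to be determined.

## References

[1] G. Kosmella, R. Stabile, J. Sanders, Noise-resilient designs for optical neural networks, arXiv:2308.06182 (2023).

[2] O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, A. Senen-Cerda, Universal approximation in dropout neural networks, J. Mach. Learn. Res. 23 (2022).

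[3] N. Semenova, D. Brunner, Noise mitigation strategies in physical feedforward neural networks, arXiv:2204.09461 (2022).

[4] D. A. Maksimov, V. M. Moskvitin, N. Semenova, Internal noise in deep neural networks: interplay of depth, neuron number, and noise injection step, arXiv:2604.08117 (2026).

[5] S. Garg et al., Dynamic precision analog computing for neural networks, arXiv:2102.06365 (2021).

[6] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, I. L. Chuang, Fault-tolerant neural networks from biological error correction codes, Phys. Rev. E 110 (2024) 054303.

[7] P. L. Combettes, J.-C. Pesquet, Lipschitz certificates for layered network structures driven by averaged activation operators, arXiv:1903.01014 (2019).

[8] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[9] B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, Proc. Amer. Math. Soc. 121 (1994).

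[10] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[11] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955).

[12] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934).

[13] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, NeurIPS, 2014.

[14] D. Murari, T. Furuya, C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560 (2026).

[15] P. Assouad, Deux remarques sur l'estimation, C. R. Acad. Sci. Paris 296 (1983).

## Appendix A

### A.1. Two Gaussian estimates

**(G1)** *If $Z$ is standard normal, $t\ge0$ and $\mathbb P[Z>t]\le\delta\le1/8$, then $t^2\ge\eta/2$.*

Indeed, $(t+u)^2/2\le t^2+u^2$ gives $\mathbb P[Z>t]\ge e^{-t^2}/\sqrt8$. So $t^2\ge\eta-\frac12\ln8\ge\eta/2$.

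**(G2)** *If the $Z_i$ are centered Gaussians of variance at least $1$, with any dependence, and $w_i\ge0$, then $\sum_iw_i|Z_i|\ge\frac18\sum_iw_i$ with probability at least $3/5$.*

Indeed, $\mathbb P[|Z_i|<1/4]<1/5$. By Markov's inequality, the indices with $|Z_i|<1/4$ carry more than half of the weight with probability at most $2/5$.

### A.2. Proof of Corollary 1

Summing (3) gives the upper bound. For the lower bound, choose each $D_\ell/a^{(\ell)}$ orthogonal, so that the errors in (8) align. This shows that
$$|\theta|_*=\sum_{\ell=1}^L\Lambda_{2\ell-1}\|W^{(\ell)}\theta_{2\ell-2}+\theta_{2\ell-1}\|+\|\theta_J\|.$$
Put $s_j=\sigma\Lambda_j/\sqrt{n_j}$, $w_\ell=(s_{2\ell-2}^2+s_{2\ell-1}^2)^{1/2}$ and $w_{L+1}=s_J$. Then $|\bar N|_*$ has the law of $\sum_\ell w_\ell\|Z_\ell\|$, with independent standard $Z_\ell\in\mathbb R^d$. For a correct design, Theorem 2 says that this exceeds $\varepsilon$ with probability at most $\delta$.

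Since $\|Z_\ell\|\ge\|Z_\ell\|_1/\sqrt d$, (G2) gives $\sqrt d\sum_js_j\le8\sqrt2\,\varepsilon$. Since $\|Z_\ell\|\ge Z_{\ell,1}$, (G1) gives $\eta\sum_js_j^2\le2\varepsilon^2$. The claim now follows from Hölder's inequality, which yields
$$n\ge\frac{\sigma^2(\sum_j\Lambda_j^{2/3})^3}{(\sum_js_j)^2}\qquad\text{and}\qquad n\ge\frac{\sigma^2(\sum_j\Lambda_j)^2}{\sum_js_j^2}.\qquad\square$$

### A.3. Proof of Lemma 1

By (1), the maps $\theta\mapsto F_\theta(x)$ share a Lipschitz constant $C$. By Rademacher's theorem, those with $x\in\mathcal X_\infty$ are all differentiable outside one null set $\mathcal Z$. For $\theta\notin\mathcal Z$ put
$$g_v(\theta)=\sup_{x\in\mathcal X_\infty}\|\partial_\theta F_\theta(x)v\|\le C\|v\|.$$
Almost every $\theta\notin\mathcal Z$ is a Lebesgue point of $g_v$ for all rational $v$. Fix such a $\theta$, and define
$$E_t(u,v)=t^{-1}\sup_{\|x\|\le R}\|F_{\theta+t(u+v)}(x)-F_{\theta+tu}(x)\|.$$
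By continuity, the supremum may be taken over $\mathcal X_\infty$. The function $E_t$ is $2C$-Lipschitz in $u$ and $C$-Lipschitz in $v$.

Fix a rational $v$. For each $t$ and almost every $u'$, Fubini's theorem shows that $\theta+t(u'+sv)\notin\mathcal Z$ for almost all $s$. For such $u'$,
$$E_t(u',v)\le\int_0^1g_v\bigl(\theta+t(u'+sv)\bigr)\,ds.$$
Average over $u'$ in the ball of radius $r$ around $u$. For each $s$, the arguments of $g_v$ fill a fixed fraction of the ball of radius $t(\|u\|+\|v\|+r)$ around the Lebesgue point $\theta$. Hence $\limsup_{t\downarrow0}E_t(u,v)\le g_v(\theta)+2Cr$. Let $r\downarrow0$. The Lipschitz bounds extend the result to all $v$, uniformly on bounded sets. So both regularity conditions hold around almost every $\theta$.

Let $\mathcal V$ be the space of shifts $w$ with $W^{(\ell)}w_{2\ell-2}+w_{2\ell-1}=0$ for all $\ell$. For $w\in\mathcal V$ we have $F_{\theta+w}=F_\theta+w_J$, so the exceptional set is invariant under $\mathcal V$. The space $\mathcal V$ is complementary to the space of pure bias shifts. By Fubini's theorem, almost every bias vector is regular.

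If the activations have uniformly continuous derivatives, then the chain rule and (1) make $\theta\mapsto\partial_\theta F_\theta(x)$ continuous, uniformly in $x$. This gives (9) for all biases. $\square$

### A.4. Proof of Lemma 3

Let $\beta=1-2\alpha$, the slope of $\phi_\alpha$ on the negative axis. The map $T_\lambda$ is positively homogeneous, and it fixes $u(0)$ if $\lambda\in[0,\pi]$. For $\psi\in[0,\pi/4]$,
$$T_\lambda u(\lambda+\psi)=r\,u(\lambda+\chi),\qquad\chi=\arctan(\beta\tan\psi),\qquad r^2=1-4\alpha(1-\alpha)\sin^2\psi.$$
Since $\arctan'\ge1/2$ on $[-1,1]$, the rotation $\omega=\psi-\chi$ is at least $\alpha\psi$.

Write $\chi_+=\max\{\chi,0\}$. By continuity, some $\psi\le\pi/(k\alpha)\le\pi/4$ satisfies $k\omega+\chi_+=\pi$. Set $\lambda_i=\pi-(i-1)\omega-\psi$. These angles decrease to $\lambda_k=\chi_+-\chi\ge0$, so the positive axis stays fixed. The vector $u(\pi)$ is mapped to $r^iu(\pi-i\omega)$ after $i$ steps. Hence $\rho=r^k\cos\chi_+$.

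Bernoulli's inequality gives
$$r^k\ge1-2k\alpha(1-\alpha)\psi^2\ge1-2\pi^2/(\gamma k).$$
Also $\chi_+\le(1-\alpha)\tan\psi\le4(1-\alpha)\psi/\pi\le4/(\gamma k)$, so $\cos\chi_+\ge1-4/(\gamma k)$. As $2\pi^2+4<24$, the lemma follows. $\square$

### A.5. Proof of Proposition 1

In Design A, each copy of activation $\ell$ acts on the average of $k_\ell$ weighted additions, and each of these has a private subtree. The cost is at least $\prod_\ell k_\ell$.

Fix $\ell$. Take identity weights, zero biases and $x=0$. Use $\phi_\alpha$ in layer $\ell$ and identity activations elsewhere. The noiseless output is $0$. The noisy output is the sum of two terms. The first is $\alpha$ times the average of the componentwise absolute values of the pre-activations of layer $\ell$. The second is linear in the noise.

Each pre-activation coordinate is a centered Gaussian of variance at least $\sigma^2/k_\ell$. By (G2), the coordinates of the first term sum to at least $\alpha\sigma d/(8\sqrt{k_\ell})$ with probability at least $3/5$. Negating all noise preserves the first term and negates the second. So with probability at least $3/10>\delta$, the output has norm at least $\alpha\sigma\sqrt{d/k_\ell}/8$. Correctness therefore forces $k_\ell\ge\alpha^2\sigma^2d/(64\varepsilon^2)$ for every $\ell$. $\square$
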